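# From Kernel to Rich Regimes: When Random Task Orderings Stop Preventing Forgetting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random task orderings provably prevent catastrophic forgetting in continual linear models, even when no task is repeated. We show that this guarantee does not survive feature learning. We study diagonal linear networks trained by gradient flow on jointly realizable regression tasks. At a polynomially small initialization, we construct $T$ tasks on which forgetting after one pass is at least an absolute constant, in *every* order. On the same tasks, the network's average online loss is $O(\log^2T/T)$, and a linear model's expected forgetting vanishes. With replacement, the worst-case forgetting after $k$ iterations is $\min(1,\sqrt{T/k})$ up to logarithmic factors, so repetition is necessary. We then determine how the guarantee erodes away from the linear case. For learners whose implicit bias is a mirror map of condition number $\kappa$, we prove a dimension-free last-iterate rate of $k^{-1/(1+2\sqrt\kappa)}$ and rule out every exponent above $4\sqrt\kappa/(1+\sqrt\kappa)^2$. The optimal exponent is thus $\Theta(1/\sqrt\kappa)$, and the $1/k$ rate of linear models fails for every $\kappa>1$.

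## 1 Introduction

A continual learner fits tasks one after another, without access to earlier data. It may *forget*: fitting a new task can raise the loss on old ones, even if a single model solves them all.

For linear models, randomizing the task order is a remedy. Evron et al. (2026) reduced the fitting of a task to one stochastic gradient step and obtained a forgetting rate of $O(k^{-1/4})$, independent of the dimension and the number of tasks. Their bound holds without replacement, so they concluded that randomization suffices and repetition is not needed. Attia et al. (2025) improved the rate to $k^{-1/2}$. With replacement, the optimal rate $1/k$ is now known (Dereziński and Dong, 2026; Schliserman and Koren, 2026).

These results describe neural networks in the *kernel* regime, where features are frozen. In the *rich* regime, the features change during training. This leads to our question: *Does randomization still prevent forgetting when features are learned?*

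We answer it for the diagonal linear network, the standard model in which the initialization scale $\alpha$ interpolates between the two regimes (Woodworth et al., 2020). This model is a favorable test case. It fits each task by a Bregman projection onto an affine set, and its total online loss is bounded. Nevertheless, the answer is negative. The last iterate can be bad at a prescribed, arbitrarily late time, whatever the order.

**Summary of Contributions.**

- We give a reduction that makes a randomly ordered task sequence simulate a deterministic iteration exactly.
- We prove that diagonal networks can forget catastrophically under random orderings without replacement. With replacement, we determine their worst-case rate up to logarithmic factors.
- For general mirror maps of condition number $\kappa$, we determine the optimal last-iterate exponent within a factor of $8$. This also gives diagonal networks a universal rate at every fixed $\alpha$.

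## 2 Main Setting: Continual Regression with Diagonal Networks

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm and $[T]=\{1,\dots,T\}$. Products and scalar functions of vectors act coordinatewise. Unless stated otherwise, $c,C>0$ are absolute constants.

There are $T\ge2$ tasks $(X_m,y_m)$, with $X_m\in\mathbb R^{n_m\times d}$. Their losses and solution sets are
$$\mathcal L_m(w)=\tfrac1{2n_m}\|X_mw-y_m\|^2,\qquad \mathcal C_m=\{w:X_mw=y_m\}.$$
Let $R_2=\max_m\|X_m\|/\sqrt{n_m}$, and let $R_\infty$ be the largest absolute entry of any $X_m$.

**Assumption (Joint Realizability).** There is a vector $w_\star\in\bigcap_m\mathcal C_m$.

**Definition (Random Ordering).** The tasks $\tau(1),\dots,\tau(k)$ are drawn uniformly from $[T]$, either with replacement or, for $k\le T$, without it.

> **Scheme 1: Continual Diagonal Network (to Convergence)**
> Parameterize $w=u^2-v^2$ and initialize $u=v=\alpha\mathbf 1$, so that $w_0=0$.
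> For $t=1,\dots,k$: run gradient flow in $(u,v)$ on $\mathcal L_{\tau(t)}$ from the current weights, and let $w_t$ be the limit.

**Definition (Loss and Forgetting).** Since $\mathcal L_{\tau(t)}(w_t)=0$, the training loss and the forgetting are
$$\mathcal L(w)=\frac1T\sum_{m=1}^T\mathcal L_m(w),\qquad F_\tau(k)=\frac1k\sum_{t=1}^k\mathcal L_{\tau(t)}(w_k).$$

Their natural scale is $R_2^2\|w_\star\|^2$ in the kernel regime and $R_\infty^2\|w_\star\|_1^2$ in the rich regime. Our lower bound for Scheme 1 keeps both scales bounded.

## 3 Reductions: From Networks to Bregman Projections to a Deterministic Iteration

### 3.1 Revisit: Diagonal Networks and Bregman Projections

A differentiable, strictly convex *mirror map* $\psi$ defines the divergence $D(z,w)=\psi(z)-\psi(w)-\langle\nabla\psi(w),z-w\rangle$.

> **Scheme 2: Sequential Bregman Projections**
> For $t=1,\dots,k$: set $w_t=\arg\min_{w\in\mathcal C_{\tau(t)}}D(w,w_{t-1})$.

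Equivalently, $w_t$ is the unique point of $\mathcal C_{\tau(t)}$ for which $\nabla\psi(w_t)-\nabla\psi(w_{t-1})$ lies in the row space of $X_{\tau(t)}$. This gives
$$D(w_\star,w_{t-1})-D(w_\star,w_t)=D(w_t,w_{t-1}).\tag{1}$$
Continual linear regression is the case $\psi=\frac12\|\cdot\|^2$. The next fact is known (Gunasekar et al., 2018; Woodworth et al., 2020). Appendix B includes its short proof.

**Reduction 1 (Diagonal Network ⇒ Bregman Projections).** *Scheme 1 coincides with Scheme 2 for $\beta=2\alpha^2$ and*
$$\psi_\beta(w)=\sum_i\Big(w_i\operatorname{asinh}(w_i/\beta)-\sqrt{w_i^2+\beta^2}\Big).$$

### 3.2 New Reduction: Removing the Randomness from a Random Ordering

Let $\mathcal C$ be an affine set of pairs $z=(z^+,z^-)\in\mathbb R^{d_0}\times\mathbb R^{d_0}$ that contains a point $(z_\star,z_\star)$. For $B>0$, consider the following deterministic iteration, started from $\bar\theta_0=0$:
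$$z_t=\arg\min_{z\in\mathcal C}\Big\{\frac{\psi_B(z^+)+\psi_B(z^-)}2-\Big\langle\bar\theta_{t-1},\frac{z^++z^-}2\Big\rangle\Big\},\qquad \bar\theta_t=\frac{\nabla\psi_B(z_t^+)+\nabla\psi_B(z_t^-)}2.\tag{2}$$

Let $N\in(T,2T]$ be a power of two, and let $\xi_1,\dots,\xi_T\in\{\pm1\}^N$ be distinct nonconstant rows of the Sylvester–Hadamard matrix. Define $\iota_m(z)\in\mathbb R^{d_0\times N}$ by $\iota_m(z)_{i,\omega}=z_i^{\xi_m(\omega)}/N$. The tasks $\mathcal C_m=\iota_m(\mathcal C)$ share the solution $w_\star=\iota_m(z_\star,z_\star)$.

**Reduction 2 (Deterministic Iteration ⇒ Any Ordering).** *Let $B=N\beta$ and $J_k=1+|\{2\le t\le k:\tau(t)\ne\tau(t-1)\}|$. On these tasks, under any ordering, Scheme 1 satisfies $w_k=\iota_{\tau(k)}(z_{J_k})$.*

**Proof.** An immediately repeated task changes nothing. Each $\xi_m$ is balanced, so $\psi_\beta(\iota_mz)=\frac12(\psi_B(z^+)+\psi_B(z^-))$. For $m\neq m'$, each of the four sign pairs appears $N/4$ times in $(\xi_m,\xi_{m'})$. Hence
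$$\langle\nabla\psi_\beta(\iota_{m'}z_{t-1}),\iota_mz\rangle=\langle\bar\theta_{t-1},(z^++z^-)/2\rangle,$$
and projecting onto $\mathcal C_m$ solves (2). The first step is the same, since $\nabla\psi_\beta(0)=0$. ∎

## 4 Rates for Random Orderings Beyond the Kernel Regime

**Table 1: Worst-case loss under random orderings with replacement.** Scale factors are omitted.

| Learner | Reference | Upper bound | Lower bound |
|---|---|---|---|
| Linear | Evron et al. (2022, 2026) | $k^{-1/4}$ | $1/k$ |
| Linear | Dereziński and Dong (2026); Schliserman and Koren (2026) | $1/k$ | |
| Condition number $\kappa>1$ | **Theorems 3 and 5** | $k^{-1/(1+2\sqrt\kappa)}$ | $k^{-4\sqrt\kappa/(1+\sqrt\kappa)^2-o(1)}$ |
| Rich diagonal network, $T\le k$ | **Theorems 1 and 2** | $\sqrt{T/k}\,\log^2(1/\alpha)$ | $\sqrt{T/k}$ |

### 4.1 The Rich Regime: Repetition Is Necessary

**Theorem 1 (Catastrophic Forgetting under Random Orderings).** *There are absolute constants $c,k_0>0$ with the following property. Let $k\ge k_0$, $T\ge2$ and $0<\alpha\le k^{-1500}/(2\sqrt T)$. For each case below, there are $T$ jointly realizable tasks in dimension $O(T\log\log k)$, with*
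$$R_\infty=1,\qquad1\le\|w_\star\|_1\le3,\qquad R_2\|w_\star\|\le5,$$
*on which Scheme 1 satisfies the stated bound.*

1. *If $k\le T$, then $\mathcal L(w_k),\,F_\tau(k)\ge c$ for **every** ordering without repetition.*
2. *With replacement, $\mathbb E\mathcal L(w_k),\,\mathbb EF_\tau(k)\ge c\min(1,\sqrt{T/k})$.*

Since $R_2\|w_\star\|\le5$, a linear model has expected forgetting $O(k^{-1/4})$ on these tasks (Evron et al., 2026). The failure is therefore caused by the parameterization.

**Proof Idea.** By Reduction 2, it suffices to design one trajectory of (2). Coordinates $x_n,\dots,x_0$ compete for a unit of mass. When $x_i$ holds the mass, each new task has a residual $\eta_i$, where $\eta_{i+1}=\eta_i^{3/2}$ and $\eta_0$ is a constant. A pair of weights, which we call a *gate*, absorbs this residual.

While its gate is large, $x_i$ is suppressed at a rate of roughly $\eta_i^2$. After the gate shrinks, the rate is at least $\eta_i$. We make the gates shrink one after another. Since $\eta_{i+1}\gg\eta_i^2$, the better coordinate $x_{i+1}$ is eliminated before the worse coordinate $x_i$ is affected. The mass thus moves to ever worse coordinates, reaching $x_0$ by time $k$. The proof is in Appendix C.

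For the matching upper bound, let
$$W=\|w_\star\|_1,\qquad M=3W\big(1+\operatorname{asinh}(W/\beta)\big).$$

**Theorem 2 (Rate with Repetition).** *Suppose $d\beta\le W$. Under every ordering, Scheme 1 satisfies $\sum_{t\ge1}\mathcal L_{\tau(t)}(w_{t-1})\le2R_\infty^2M^2$. With replacement, for $k\ge2$,*
$$\mathbb E\mathcal L(w_k),\ \mathbb EF_\tau(k)\le CR_\infty^2M^2\sqrt{T/k}.$$

The proof is in Appendix B. The tasks of Theorem 1 satisfy $d\beta\le W$. For $T\le k$ and the largest permitted $\alpha$, they have $M=O(\log k)$, so the two theorems match up to a factor of $O(\log^2k)$. In particular, the network does learn these tasks: its average online loss is $O(\log^2k/k)$.

### 4.2 Between the Regimes: The Optimal Exponent Is $\Theta(1/\sqrt\kappa)$

We call $\psi$ *$\kappa$-conditioned* if it is $\mu$-strongly convex and $\kappa\mu$-smooth for some $\mu>0$. We then write $\rho^2=D(w_\star,w_0)/\mu$.

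**Theorem 3 (Universal Rate).** *For a $\kappa$-conditioned mirror map and a random ordering with replacement, Scheme 2 satisfies*
$$\mathbb E\mathcal L(w_k)\le\frac{2R_2^2\rho^2}{k^{1/(1+2\sqrt\kappa)}}.$$
*With or without replacement,*
$$\mathbb E\mathcal L(w_k),\ \mathbb EF_\tau(k)\le CR_2^2\rho^2\Big(\frac{\log 2d}{k}\Big)^{1/(3+2\sqrt\kappa)}.$$

**Corollary 4 (Any Initialization Scale).** *The bounds of Theorem 3 hold for Scheme 1, with $\kappa=\sqrt{1+M^2/\beta^2}$ and $\rho^2\le\kappa\|w_\star\|^2/2$.*

The first exponent tends to $1/3$ as $\alpha\to\infty$ and vanishes as $\alpha\to0$. In the linear case, exponents below $1$ turned out to be artifacts of the analysis. The next theorem shows that for general mirror maps they are real.

**Theorem 5 (Lower Bound on the Rate).** *Let $\kappa>1$ and $\frac{4\sqrt\kappa}{(1+\sqrt\kappa)^2}<\gamma<1$. There is $c_{\kappa,\gamma}>0$ with the following property. For all $T\ge k\ge2$, some $\kappa$-conditioned mirror map, initialization, and $T$ jointly realizable tasks in dimension $O(kT)$ satisfy*
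$$\mathbb E\mathcal L(w_k),\ \mathbb EF_\tau(k)\ge c_{\kappa,\gamma}R_2^2\rho^2\,k^{-\gamma}>0,$$
*both with and without replacement.*

The best dimension-free exponent $\gamma_\star(\kappa)$ for the loss with replacement therefore obeys
$$\frac1{1+2\sqrt\kappa}\ \le\ \gamma_\star(\kappa)\ \le\ 1-\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2.$$

**Proof Idea.** A nonquadratic mirror map can reweight the residuals by a state-dependent matrix with spectrum in $[1,\kappa]$. We write down a self-similar trajectory that is compatible with such a reweighting and has loss of order $j^{\gamma-1}$ when $j$ steps remain. We then realize it exactly by convex interpolation. The proof is in Appendix D.

## 5 Last-Iterate Analysis for Bregman Projections

This section proves Theorem 3. Rescale $\psi$ so that $\mu=1$. Let $P_m$ be the orthogonal projector onto the row space of $X_m$, so that $\mathcal L_m(w)\le\frac12R_2^2\|P_m(w-w_\star)\|^2$.

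**Lemma 6 (One Step).** *If $w'$ is the Bregman projection of $w$ onto $\mathcal C_m$, then for every $z$,*
$$2D(z,w')\le2D(z,w)-\|P_m(w-z)\|^2+\kappa\|P_m(z-w_\star)\|^2.$$

**Proof.** The function $x\mapsto D(x,w)-D(x,w')$ is affine, and its gradient lies in the row space of $X_m$. It therefore takes the same value at $z$ and at $z'=w'+P_m(z-w_\star)$, because $P_mz'=P_mz$. Now use $2D(z',w)\ge\|P_m(z-w)\|^2$ and $2D(z',w')\le\kappa\|P_m(z-w_\star)\|^2$. ∎

We use a moving comparator, following Zamani and Glineur (2023), and include its loss in the potential. For a vector $x$ determined by $\tau(1),\dots,\tau(k-1)$, define the seminorm $|x|_*^2=\mathbb E\|P_{\tau(k)}x\|^2$. If $x$ depends only on the first $t$ tasks, exchangeability gives $\mathbb E\|P_{\tau(s)}x\|^2=|x|_*^2$ for all $t<s\le k$.

Set $q=1+2\sqrt\kappa$, $a_t=q(k-t+1)$, $z_{-1}=w_\star$, and
$$z_t=(1-1/a_t)z_{t-1}+w_t/a_t,\qquad V_t=2\,\mathbb ED(z_{t-1},w_t)+\sqrt\kappa\,a_t|z_{t-1}-w_\star|_*^2.$$

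**Lemma 7 (Potential Decay).** *With or without replacement, $V_t\le2\rho^2\big(\frac{k-t+2}{k+2}\big)^{1/q}$ for $0\le t\le k$.*

**Proof.** Fix $t<k$ and put $a=a_t-1$. Then $w_t-z_t=a(z_t-z_{t-1})$ and $a_{t+1}=a-2\sqrt\kappa$. Lemma 6 and the convexity of $D(\cdot,w_t)$ give
$$V_{t+1}\le2(1-1/a_t)\,\mathbb ED(z_{t-1},w_t)-a^2|z_t-z_{t-1}|_*^2+\sqrt\kappa(a-\sqrt\kappa)|z_t-w_\star|_*^2.$$
We have $\sqrt\kappa(a-\sqrt\kappa)\big(\frac1{\sqrt\kappa a}+\frac1{a^2}\big)=1-\kappa/a^2\le1$. By Cauchy–Schwarz, the last term above is therefore at most
$$\sqrt\kappa\,a|z_{t-1}-w_\star|_*^2+a^2|z_t-z_{t-1}|_*^2.$$
Hence $V_{t+1}\le(1-1/a_t)V_t$. Finally, $V_0=2\rho^2$ and $\sum_{s<t}1/a_s\ge\frac1q\log\frac{k+2}{k-t+2}$. ∎

**Proof of Theorem 3.** With replacement, $\tau(k)$ is independent of $z_{k-1}$. Since $\sqrt\kappa a_k\ge3$,
$$\mathbb E\mathcal L(w_k)\le\tfrac23R_2^2\big(\mathbb E\|w_k-z_{k-1}\|^2+3|z_{k-1}-w_\star|_*^2\big)\le\tfrac23R_2^2V_k\le2R_2^2\rho^2k^{-1/q}.$$

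For the second claim, fix $j\in[k]$ and let $t=k-j$ and $z=z_{t-1}$. Apply Lemma 6 with this $z$ to each of the last $j$ steps. Since $\sqrt\kappa a_t\ge\kappa j+1$, we get
$$\mathbb E\|w_k-z\|^2+|z-w_\star|_*^2\le V_t.$$
Let $\hat P$ be the average of the last $j$ projectors, so that $\mathbb E\langle z-w_\star,\hat P(z-w_\star)\rangle=|z-w_\star|_*^2$. Let $\bar P$ be the average over all $T$ tasks (for the loss) or over the $k$ seen tasks (for the forgetting).

The matrix Hoeffding inequality says that an average of $j$ projectors, sampled with or without replacement, deviates from its mean by at most $C\sqrt{\log(2d)/j}$ in expected spectral norm (Tropp, 2012; Gross and Nesme, 2010). So $\mathbb E\|\hat P-\bar P\|\le C\sqrt{\log(2d)/j}$. Also $\|z-w_\star\|^2\le2\rho^2$, by (1) and convexity. Therefore
$$\mathbb E\langle w_k-w_\star,\bar P(w_k-w_\star)\rangle\le C\rho^2\Big((j/k)^{1/q}+\sqrt{\log(2d)/j}\Big).$$
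If $x=\log(2d)/k\le1$, choose $j=\lceil kx^{q/(q+2)}\rceil$. Otherwise, use $\|w_k-w_\star\|^2\le2\rho^2$. ∎

## 6 Discussion

**Randomization versus Repetition.** Without replacement, randomization has no effect at all on the tasks of Theorem 1. With replacement, it helps only because immediate repeats blur the time of the failure over about $\sqrt{k/T}$ steps. Theorem 2 uses the same effect, which explains why the bounds match.

**Forgetting versus Regret.** For linear models under random orderings with replacement, the last iterate has the same worst-case rate as the average online loss. Theorem 5 shows that an arbitrarily small departure from quadratic geometry can separate the two polynomially.

**Limitations and Future Work.** Theorem 1 is a worst-case asymptotic statement. Its constants are unoptimized and far from practical, and its tasks depend on $k$. The mirror maps of Theorem 5 come from interpolation rather than from a network. Two quantitative gaps remain. One is the exact value of $\gamma_\star(\kappa)$. The other concerns fixed small $\alpha$: Theorem 1 covers horizons polynomial in $1/\alpha$, whereas Corollary 4 becomes informative only at exponential horizons.

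## Appendix A. Related Work

**Last-Iterate Rates.** The analyses of Evron et al. (2026), Attia et al. (2025), Dereziński and Dong (2026), and Schliserman and Koren (2026) are Euclidean. The optimal ones rely on linear or nonexpansive updates, and Bregman projections are in general neither. Liu and Zhou (2024) carried the moving comparator over to stochastic mirror descent with small step sizes. Exact projections leave no step size to tune.

**Bregman Projections.** The method goes back to Bregman (1967). Randomized versions have linear rates that depend on error-bound constants of the instance (Schöpfer and Lorenz, 2019). The regret bound in Theorem 2 is a standard exponentiated-gradient argument; see Ghai et al. (2020) for the map $\psi_\beta$.

**Nonlinear Continual Learning.** The closest work is that of Schliserman et al. (2026). They show that weakly regularized homogeneous networks perform Euclidean projections onto nonconvex sets in parameter space. They prove local convergence and exhibit catastrophic forgetting in a squared model with two tasks. Our learner is unregularized gradient flow. By Theorem 2, its expected loss tends to zero on every fixed collection covered there, so its failure has a different cause.

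**Time-Varying Coefficients.** The trajectory in Appendix D is similar in spirit to counterexamples to maximal regularity for parabolic equations with rough time dependence (Fackler, 2017). We use no result from that literature.

## Appendix B. Auxiliary Proofs

Each summand of $\psi_\beta$ has second derivative $(w_i^2+\beta^2)^{-1/2}$. Together with Cauchy–Schwarz, this gives
$$D(z,w)\ge\sum_i\frac{(w_i-z_i)^2}{2(\beta+|z_i|+|w_i-z_i|)}\ge\frac{\|w-z\|_1^2}{2(d\beta+\|z\|_1+\|w-z\|_1)}.\tag{3}$$

**Proof of Reduction 1.** The flow $\dot u=-2u\nabla\mathcal L_m(w)$, $\dot v=2v\nabla\mathcal L_m(w)$ preserves $uv=\alpha^2$. For $\theta=\log(u/v)$, we thus have $w=\beta\sinh\theta$, $\theta=\nabla\psi_\beta(w)$ and $\dot\theta=-4\nabla\mathcal L_m(w)$. It follows that $D(w_\star,w)$ has time derivative $-8\mathcal L_m(w)$.

By (3), the trajectory is bounded. The loss is nonincreasing and integrable, so it tends to zero. Since $\theta$ moves only along the row space of $X_m$, every limit point satisfies the optimality condition of Scheme 2. ∎

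Below, let $D_0=D(w_\star,0)\le W\operatorname{asinh}(W/\beta)\le W^2/\beta$. By (1), $D(w_\star,w_t)\le D_0$ for all $t$.

**Proof of Corollary 4.** By (3), each coordinate of $w_t-w_\star$ has a magnitude $\delta$ satisfying $\delta^2\le2D_0(\beta+W+\delta)$. Thus $\delta\le3D_0+2W$, and $\|w_t\|_\infty\le M$.

Continue each summand of $\psi_\beta$ quadratically outside $[-M,M]$. The iterates still satisfy their optimality conditions. The new map is $1/\beta$-smooth and $1/(\kappa\beta)$-strongly convex, so Theorem 3 applies. ∎

**Proof of Theorem 2.** Now $\delta=\|w_t-w_\star\|_1$ satisfies $\delta^2\le2D_0(2W+\delta)$, so $\|w_t\|_1\le3D_0+2W\le M$. Using (3) again,
$$\mathcal L_{\tau(t)}(w_{t-1})\le\tfrac12R_\infty^2\|w_t-w_{t-1}\|_1^2\le4R_\infty^2M\,D(w_t,w_{t-1}).$$
By (1), these losses sum to at most $G:=2R_\infty^2M^2$.

Take an infinite i.i.d. ordering and delete its immediate repeats. Let $\tilde w_j$ be the iterates on the remaining sequence. This sequence is independent of $J_k\sim1+\mathrm{Bin}(k-1,1-1/T)$, and $w_k=\tilde w_{J_k}$. Its next task is uniform among the other $T-1$ tasks, and its current task has zero loss. Hence $\sum_j\mathbb E\mathcal L(\tilde w_j)\le G$, and
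$$\mathbb E\mathcal L(w_k)\le G\max_j\Pr(J_k=j)\le CG\sqrt{T/k}.$$

Appending task $m$ to the ordering shows that $\mathcal L_m(w_k)\le G$. If $f_m$ is the empirical frequency of task $m$, then $F_\tau(k)\le\mathcal L(w_k)+G\sum_m|f_m-1/T|$. The last sum has expectation at most $\sqrt{T/k}$. ∎

## Appendix C. Proof of Theorem 1: Catastrophic Forgetting

### C.1 The Construction

Fix $n\ge1$ and $h_0\in[10,30]$. For $0\le i\le n$, let $h_i=(3/2)^ih_0$ and $\varepsilon_i=e^{-h_i}$. Note that $\sum_i\varepsilon_i\le10^{-4}$. Let $\Lambda=\operatorname{asinh}(1/B)$, assume $\Lambda\ge10^4h_n$, and set
$$s_i=\frac{\Lambda}{\Lambda-60h_i}\in[1,2],\qquad s_i'=\frac{119}{120}\cdot\frac{\Lambda}{\Lambda-56h_i}\in[0.5,\,0.999].$$

Iteration (2) uses two copies of each base coordinate. For $x_0,\dots,x_n$ and $p_1,\dots,p_n$, we constrain the two copies to agree. There are also $n+1$ gate coordinates, whose copies we call $a_i,b_i$. With the convention $p_0=0$, the set $\mathcal C$ is given by
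$$\sum_i(s_ix_i+s_i'p_i)=1,\qquad\frac{a_i+b_i}2+\frac{p_i}{120}=\varepsilon_i,\qquad\frac{a_i-b_i}2=\varepsilon_i^4x_i.\tag{4}$$
For $z_\star$, take $x=0$, $p_1=1/s_1'$, all other $p_i=0$, and $a_i=b_i=\varepsilon_i-p_i/120$. Then $1\le\|z_\star\|_1\le3$.

Consider time $t$. Let $\nu$ and $\sigma_i$ be the running sums of the Lagrange multipliers for the first two kinds of constraint in (4). Let $\lambda_i=\lambda_i(t)$ be the current multiplier for the third. By induction on $t$, the optimality conditions of (2) give
$$a_i,b_i=B\sinh(\sigma_i\pm\lambda_i),\quad p_i=B\sinh\Big(s_i'\nu+\frac{\sigma_i}{120}\Big),\quad x_i=B\sinh\Big(s_i\nu-\varepsilon_i^4\sum_{t'\le t}\lambda_i(t')\Big).$$
The averaging in (2) removes the earlier $\lambda_i$ from the gates, but not from $x_i$.

Define $r=\Lambda-\nu$, $\delta_i=\Lambda-\sigma_i$, and the *levels*
$$\ell_i(0)=60h_i,\qquad\ell_i(t)=\ell_i(t-1)-\varepsilon_i^4\lambda_i/s_i.$$
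With $\phi(x)=B\sinh(\Lambda+x)$, the equations at time $t$ become
$$x_i=\phi\big(s_i(\ell_i-r)\big),\qquad p_i=\phi\big(s_i'(56h_i-r)-\delta_i/120\big)\quad(\text{the latter for }i\ge1),\tag{5}$$
$$B\sinh\sigma_i\cosh\lambda_i=\varepsilon_i-p_i/120,\qquad B\cosh\sigma_i\sinh\lambda_i=\varepsilon_i^4x_i.\tag{6}$$
The function $\phi$ is increasing. It satisfies $\phi(x)\le e^x$ for $x\le0$, $\phi(x)\ge e^x$ for $x\ge0$, and $\phi(x)\ge e^x/2$ for $x\ge-\Lambda/2$.

### C.2 A Single Step

Let $t^\ast$ be the first time with $\ell_0<60h_0-3$. Call index $i$ *dead* if $\ell_i\le-h_i$.

**Lemma C.1.** *At every time $1\le t\le t^\ast$:*

- *(a) $r\ge0$. For all $i$, we have $\sigma_i\ge0$, $0\le p_i\le120\varepsilon_i$, $|x_i|\le2$ and $r\ge\ell_i-1$.*
- *(b) Some $i$ that is not dead has $r<\ell_i+h_i$.*
- *(c) $\ell_i(t)\le\max(\ell_i(t-1),-h_i)$. A dead index stays dead and has $x_i\le\varepsilon_i$.*
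- *(d) If $x_j\le\varepsilon_j$ for all $j\ne i$, then $x_i\ge1/4$.*

**Proof.** We also maintain $-\Lambda/s_i\le\ell_i\le60h_i$ by induction. By (5) and (6), $x_i$ and $\lambda_i$ have the same sign, which is the sign of $\Lambda+s_i(\ell_i(t-1)-r)$.

Suppose $r<0$. Then every $x_i>0$. Also every $p_i\ge0$: this follows from its formula if $\sigma_i\ge0$, and from (6) otherwise. So $x_0\le1$ by (4). Equation (6) then gives $\tanh\lambda_0\le\varepsilon_0^3$, so $\ell_0(t)\ge60h_0-4>r$. By (5), $x_0>1$, a contradiction. Hence $r\ge0$.

By (6), $\sigma_0>0$. If $\sigma_i<0$ for some $i\ge1$, then (6) gives $p_i>120\varepsilon_i$, whereas its formula gives $p_i\le\phi(-\Lambda/1000)\le\varepsilon_i$. So $\sigma_i\ge0$, and $p_i\le120\varepsilon_i$ by (6).

Now (4) implies (d), and also that some $x_i>\varepsilon_i$. This index has $r<\ell_i(t)+h_i$, which proves (b). It also has $\ell_i(t)\le\ell_i(t-1)$, so $r\le61h_n$. Thus $\nu>0$, and every $p_i\ge0$.

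A level decreases only if $x_i>0$, and then $\ell_i(t)>-\Lambda/s_i$. It increases only if $x_i<0$, and then $\ell_i(t)<r-\Lambda/2\le-h_i$. Together with (5), this proves (c) and maintains the induction.

Finally, $x_i\ge-B\sinh(2r)\ge-\varepsilon_i$ for all $i$. Hence (4) gives $x_i\le2$, and (5) gives $\ell_i-r\le1$. ∎

**Lemma C.2.** *At every time $1\le t\le t^\ast$, the drop $\Delta_i=\ell_i(t-1)-\ell_i(t)$ satisfies:*

- *(a) $\Delta_i\le1$.*
- *(b) If $r\ge58h_i$, then $\Delta_i\le4\varepsilon_i^7\max(x_i,0)$.*
- *(c) If $x_i\ge1/4$, then $\Delta_i\ge\varepsilon_i^8/48$.*
- *(d) If $i\ge1$, $r\le54h_i$, and $i$ is not dead at time $t$, then $\Delta_i\ge\varepsilon_i^4$.*

**Proof.** By (6), $0\le\sigma_i\le\Lambda$. Therefore $\delta_i\ge0$ and $e^{-\delta_i}\le B\cosh\sigma_i\le3e^{-\delta_i}$.

Suppose $p_i\le\varepsilon_i$. Dividing the equations in (6) gives $\tanh|\lambda_i|\le2\varepsilon_i^3|x_i|$, so $|\lambda_i|\le4\varepsilon_i^3|x_i|$. This proves (a) in this case. It also proves (b), because $r\ge58h_i$ implies $p_i\le\varepsilon_i$ by (5).

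If instead $p_i>\varepsilon_i$, then (5) gives $\delta_i\le120\cdot57h_i$. Hence $\lambda_i\le\delta_i+1\le7000h_i$, and $\Delta_i\le7000h_i\varepsilon_i^4\le1$.

For (c), we have $\sinh\lambda_i\ge\varepsilon_i^4/12$, so $\lambda_i\ge\varepsilon_i^4/24$.

For (d), the bound $p_i\le1$ and (5) force $\delta_i\ge120h_i$. Also $x_i\ge\phi(-110h_i)\ge e^{-110h_i}/2$. Hence $\sinh\lambda_i\ge e^{6h_i}/6$, so $\lambda_i\ge2$. ∎

### C.3 Passing the Mass Down

**Lemma C.3.** *There is a time $t_0$ with $\varepsilon_n^{-6}\le t_0<t^\ast\le\varepsilon_n^{-10}$ such that $\ell_0(t)\ge60h_0-2$ for $t\le t_0$, and $x_0(t)\ge1/4$ for $t_0\le t\le t^\ast$.*

**Proof.** Call a time a *handover to $i$* if three conditions hold:

- all $j\ge i+2$ are dead;
- $\ell_{i+1}\le52h_{i+1}$, if $i<n$;
- $\ell_j\ge60h_j-\sum_{l>i}\varepsilon_l$ for all $j\le i$.

Time $0$ is a handover to $n$. Starting from a handover to $i$, we follow two phases.

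*Phase 1* lasts $K_i=\lceil100h_i\varepsilon_i^{-6}\rceil$ steps. We claim that $\ell_i\ge60h_i-2$ throughout. If this holds before a step, Lemmas C.2(a) and C.1(a) give $r\ge60h_i-4\ge58h_i$. Lemma C.2(b) then gives $\Delta_i\le8\varepsilon_i^7$. The claim follows because $8\varepsilon_i^7K_i\le1$.

If $i<n$, Lemma C.1(b,c) gives $r\le53h_{i+1}$ throughout this phase. By Lemma C.2(d), $\ell_{i+1}$ drops by at least $\varepsilon_{i+1}^4=\varepsilon_i^6$ per step until it is dead. It needs to drop by at most $53h_{i+1}<100h_i$. So all $j>i$ are dead at the end of Phase 1.

*Phase 2*, for $i\ge1$, lasts until $\ell_i\le52h_i$. During both phases, $r\ge52h_i-2$. Each $j<i$ has $\ell_j\le40h_i$, so $x_j\le\varepsilon_i^{11}$ by (5), and $\Delta_j\le\varepsilon_i^{11}$ by Lemma C.2(b). Over the first $\varepsilon_i^{-9}$ steps of the two phases, these levels therefore drop by at most $\varepsilon_i$. In particular, $t^\ast$ is not reached.

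In Phase 2, Lemma C.1(d) gives $x_i\ge1/4$. By Lemma C.2(c), this phase takes at most $\lceil384h_i\varepsilon_i^{-8}\rceil$ steps. The two phases together take at most $\varepsilon_i^{-9}$ steps and end in a handover to $i-1$.

Let $t_0$ be the end of Phase 1 for $i=0$, so that $t_0\ge K_n$. From then until $t^\ast$, all $j\ge1$ are dead, so $x_0\ge1/4$ and $\Delta_0\ge\varepsilon_0^8/48$. Hence $t^\ast\le\sum_i\varepsilon_i^{-9}\le\varepsilon_n^{-10}$. ∎

**Lemma C.4.** *If $k\ge e^{150}$ and $B\le k^{-3000}$, then some $n=O(\log\log k)$ and $h_0\in[10,30]$ give $x_0(k)\ge1/4$.*

**Proof.** Choose $n\ge1$ with $100(3/2)^n\le\log k\le180(3/2)^n$. Then $\Lambda\ge3000\log k\ge10^4h_n$ for every $h_0\in[10,30]$.

The constraints (4) are linearly independent, and the objective in (2) has a positive definite Hessian. By the implicit function theorem, $f(h_0)=\min_{t\le k}\ell_0(t)-60h_0$ is continuous. Lemma C.3 gives $f(10)<-3$ and $f(30)\ge-2$. At a point where $f=-5/2$, we have $t_0<k<t^\ast$. ∎

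### C.4 Completing the Proof

We have $B=N\beta\le4T\alpha^2\le k^{-3000}$. Without replacement, let $k'=k$, so that $J_k=k'$ always. With replacement, let $k'=1+\lfloor k(1-1/T)\rfloor\in[k/2,k]$. This is a mode of $J_k$, whose variance is at most $k/T$. Chebyshev's inequality gives $\Pr(J_k=k')\ge c\min(1,\sqrt{T/k})$.

Apply Lemma C.4 at time $k'$, and form the tasks of Reduction 2. The dimension is $(3n+2)N$. Also $\|w_\star\|_1\in[1,3]$ and $\|w_\star\|\le3/\sqrt N$. Every $w\in\mathcal C_m$ satisfies
$$\sum_\omega\xi_m(\omega)\,w_{\mathrm{gate}\,0,\,\omega}-\varepsilon_0^4\sum_\omega w_{x_0,\omega}=0.\tag{7}$$
Form $X_m$ from unit-norm rows that define $\mathcal C_m$, together with equally many copies of row (7). Then $R_\infty=1$ and $R_2\le\sqrt{2N}$, so $R_2\|w_\star\|\le5$.

Suppose $J_k=k'$ and $m\ne\tau(k)$. At $w_k$, the first sum in (7) vanishes, since $\xi_m$ is orthogonal to $\mathbf 1$ and to $\xi_{\tau(k)}$. The second sum equals $x_0(k')\ge1/4$. Thus $\mathcal L_m(w_k)\ge\varepsilon_0^8/64\ge e^{-240}/64$.

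This bound holds for $T-1$ tasks. Since the ordering switches $k'-1$ times, these tasks occupy at least $(k'-1)/2$ of its positions. Both claims follow. ∎

## Appendix D. Proof of Theorem 5: Lower Bound on the Rate

In this appendix, constants may depend on $\kappa$ and $\gamma$. Define the positive definite quadratic form
$$Q(p,g)=\frac{\|p\|^2}2+\frac{\|g-p\|^2}{2(\kappa-1)}.$$
We use the interpolation theorem of Taylor et al. (2017, Theorem 4). Finitely many triples $(p_a,g_a,f_a)$ are the points, gradients and values of a $1$-strongly convex, $\kappa$-smooth function if and only if
$$f_a-f_b-\langle g_b,p_a-p_b\rangle\ge Q(p_a-p_b,\,g_a-g_b)\quad\text{for all }a,b.\tag{8}$$

### D.1 A Self-Similar Trajectory

Let $j_0\ge8$ be a large integer, to be fixed independently of $k$ and $T$. Put
$$\zeta=j_0^{-1/2},\qquad h=\frac{\kappa+1}2,\qquad b^2=\frac h{\sqrt\kappa},\qquad\lambda_0=\frac1{j_0(j_0+k)}.$$
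We work in $L^2([\lambda_0,\infty))$, and $A$ denotes multiplication by $b\sqrt\lambda$. With $G(s)=(s+\gamma/2)e^{-s}$, define
$$x_j(\lambda)=\lambda^{-(1+\gamma)/2}G(j\lambda),\qquad e_j=x_j-x_{j-1},\qquad v_j=Ax_j,\qquad u_j=hA^{-1}e_j.$$
Note that $\langle u_j,v_i\rangle=h\langle e_j,x_i\rangle$.

**Lemma D.1.** *For all large $j_0$ and all $i,j\in[j_0,j_0+k]$, with constants independent of $j_0$ and $k$:*

- *(a) $\|e_i-e_j\|+\|v_i-v_j\|+\|u_i-u_j\|\le C\zeta\|x_i-x_j\|$.*
- *(b) $Q(v_j,u_j)\le Cj^{\gamma-1}$ and $\|e_j\|^2\le C\zeta^2j^{\gamma-1}$.*
- *(c) $\langle u_j,v_j\rangle\ge2Q(v_j,u_j)+cj^{\gamma-1}$.*

**Proof.** Explicitly,
$$v_j=b\lambda^{-\gamma/2}G(j\lambda),\quad u_j=\frac hb\int_{j-1}^j\lambda^{-\gamma/2}G'(s\lambda)\,ds,\quad e_j=\int_{j-1}^j\lambda^{(1-\gamma)/2}G'(s\lambda)\,ds.$$
Rescale $\lambda$ and use $\gamma<1$. Each curve $\varphi\in\{e,v,u\}$ then satisfies $\|\varphi_j\|+j\|\partial_j\varphi_j\|\le Cj^{(\gamma-1)/2}$. In addition, $\|e_j\|\le Cj^{(\gamma-2)/2}$. This proves (b).

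For (a), let $i=\vartheta j$ with $\vartheta<1$. Since $G'\ge c$ on $[0,1/4]$ and $j\lambda_0\le1/8$,
$$\|x_i-x_j\|^2\ge j^\gamma\int_{1/8}^{1/4}s^{-1-\gamma}\big(G(s)-G(\vartheta s)\big)^2ds\ge c(1-\vartheta)^2j^\gamma.$$
If $\vartheta\ge1/2$, then $\|\varphi_i-\varphi_j\|\le C(1-\vartheta)j^{(\gamma-1)/2}$. Otherwise, $\|\varphi_i-\varphi_j\|\le Cj_0^{(\gamma-1)/2}$. Both bounds give (a).

For (c), we have
$$(\kappa-1)\big(\langle u,v\rangle-2Q(v,u)\big)=(\kappa+1)\langle u,v\rangle-\kappa\|v\|^2-\|u\|^2.\tag{9}$$
Replace $u_j$ by $(h/b)\lambda^{-\gamma/2}G'(j\lambda)$, and extend the integrals to $(0,\infty)$. This changes (9) by $O(j_0^{\gamma-1})\,j^{\gamma-1}$.

The probability density $s^{-\gamma}e^{-2s}/Z$ has mean $(1-\gamma)/2$ and variance $(1-\gamma)/4$. Under it, the functions $e^sG=s+\gamma/2$ and $e^sG'=1-e^sG$ both have mean $1/2$. Hence
$$\int_0^\infty s^{-\gamma}G^2=\int_0^\infty s^{-\gamma}G'^2=\frac{Z(2-\gamma)}4,\qquad\int_0^\infty s^{-\gamma}GG'=\frac{Z\gamma}4.$$
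After the replacement, (9) therefore equals
$$\tfrac14hZ\,j^{\gamma-1}\big[(1+\sqrt\kappa)^2\gamma-4\sqrt\kappa\big].$$
The bracket is positive by the assumption on $\gamma$. ∎

### D.2 Realizing the Trajectory

Let $U$ be the span of $x_{j_0-1},\dots,x_{j_0+k}$. Let $V$ be the span of $AU$ and $u_{j_0},\dots,u_{j_0+k}$. The parameter space is $U\oplus V^{T+1}$, with slots numbered $0,\dots,T$. Write $[x;v]_m$ for the vector with $x$ in $U$, $v$ in slot $m$, and zero elsewhere.

For $m\in[T]$, take $\mathcal C_m=\{[x;Ax]_m:x\in U\}$, with $w_\star=0$. Choose the rows of $X_m/\sqrt{n_m}$ orthonormal. Then $R_2=1$ and $\mathcal L_m=\frac12\operatorname{dist}^2(\cdot,\mathcal C_m)$.

For all integers $j\in[j_0,j_0+k]$ and all slots $m$, prescribe
$$p_{j,m}=[x_j;v_j]_m,\qquad g_{j,m}=[hx_{j-1};u_j]_m,\qquad f_{j,m}=\tfrac h2\|x_j\|^2.$$
We check (8) with first index $(i,m')$ and second index $(j,m)$. Write $\Delta=x_i-x_j$. By Lemma D.1(a), the $U$ component contributes
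$$Q\big(\Delta,\,h\Delta-h(e_i-e_j)\big)=\Big(\frac h2-\frac{\kappa-1}8+O(\zeta)\Big)\|\Delta\|^2$$
to the right side of (8).

*Same slot.* Here $\langle g_{j,m},p_{i,m}\rangle=h\langle x_j,x_i\rangle$, so the left side equals $\frac h2\|\Delta\|^2$. The slot adds $O(\zeta^2)\|\Delta\|^2$ to the right side. So (8) holds for small $\zeta$.

*Different slots.* The left side equals $\frac h2\|\Delta\|^2+\langle u_j,v_j\rangle+h\langle e_j,\Delta\rangle$. To the right side, the two slots add
$$Q(v_i,u_i)+Q(v_j,u_j)\le(2+\zeta)Q(v_j,u_j)+(1+\zeta^{-1})Q(v_i-v_j,u_i-u_j).$$
By Lemma D.1, the left side minus the right side is at least
$$\Big(\frac{\kappa-1}8-O(\zeta)\Big)\|\Delta\|^2+\big(c-O(\zeta)\big)j^{\gamma-1},$$
which is nonnegative for small $\zeta$.

Fix $j_0$ accordingly, and let $\psi$ be an interpolating function. For $m\ne m'$ and $x\in U$,
$$\langle g_{j,m}-g_{j+1,m'},\,[x;Ax]_m\rangle=-h\langle e_j,x\rangle+\langle u_j,Ax\rangle=0.$$
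Thus $p_{j,m}$ is the Bregman projection of $p_{j+1,m'}$ onto $\mathcal C_m$.

Start at $w_0=p_{j_0+k,0}$. Then $\rho^2\le\frac\kappa2\|w_0\|^2\le C\lambda_0^{-\gamma}\le Ck^\gamma$. If no task is immediately repeated, then $w_k=p_{j_0,\tau(k)}$. This always happens without replacement. With replacement, it has probability $(1-1/T)^{k-1}\ge1/e$.

On this event, every task other than $\tau(k)$ has loss at least $\frac12\|v_{j_0}\|^2\ge c$. These tasks make up at least half of the collection and at least a third of the ordering. The expected loss and forgetting are therefore at least $c\ge c'\rho^2k^{-\gamma}$. ∎
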